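\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\C}{\mathcal C}
\newcommand{\W}{\mathcal W}
\newcommand{\pe}{\mathtt p}
\newcommand{\ve}{\mathtt v}
\newcommand{\gm}{\mathtt g}
\newcommand{\ts}{\theta^*}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\supp}{supp}

\title{Optimal concentration inequalities for smooth random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the optimal dimension-free bound for the exponential moments of the supremum of a random field with a sub-Gaussian gradient and a quadratically decreasing mean. It implies that, with probability at least $1-e^{-x}$, the supremum exceeds the value at the maximiser of the mean by at most $2\tr B+2\|B\|x$, where $B$ is the ratio of noise to curvature. No small parameter is involved. Explicit nonlinear fields show that the bound is asymptotically exact at every deviation level. For an arbitrary mean we prove a Gaussian comparison inequality with the best possible constant $2$. The results are applied to the largest eigenvalue of a random matrix.
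\end{abstract}

\section{Introduction}

Likelihood ratio statistics, empirical excess risks and extreme eigenvalues are optimal values of random optimisation problems. In each case one needs to know how much is gained by maximising a random function $G(X,\theta)$, $\theta\in\R^p$, instead of evaluating it at the maximiser $\ts$ of its mean. \citet{BS} bound this gain in terms of an effective dimension $\tr B$. They require the noise to be almost linear in $\theta$, up to a small parameter $\varepsilon$, and they restrict the deviation level $x$ by $\varepsilon\sqrt{x+3p}<1$. \citet{S17} obtains expansions whose error depends on the effective dimension, again for almost linear noise. For exactly linear noise the problem is settled by \citet{HKZ}.

Far from linearity, the available tool is the comparison theorem of \citet{T87}: a sub-Gaussian process has an expected supremum at most a constant times that of its Gaussian counterpart. The work of \citet{Liu} and \citet{vH} allows a drift, and \citet{Dir} gives tail bounds, all up to universal constants. The smallest explicit comparison constants we know of in the literature are those of \citet{KC}, namely $2e$ for general processes and $2\sqrt2$ for linear ones. The first bounds the expected gain by $2e^2\tr B\approx14.8\tr B$.

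In this note we determine the worst case for smooth fields. We drop the almost-linearity assumption and all restrictions on $p$ and $x$, and we compute the best bound of the form $\tr\Lambda(\mu B)$ for the log-Laplace transform of the gain. The optimal bound for the expected gain is $2\tr B$, and the optimal comparison constant for fields on convex sets is $2$. For almost linear noise we recover the leading term $\tr B/2$ with an explicit remainder. We also show that such a remainder, which is absent from the statement of \citet{BS}, is necessary.

\section{Main setup}

Let $\ts\in\Theta\subseteq\C\subseteq\R^p$, where $\C$ is convex and $\Theta$ is arbitrary, and let $X$ be a random vector. Write
\[
G(X,\theta)=M(\theta)+\zeta(\theta),\qquad M(\theta)=\E G(X,\theta),
\]
and suppose that $M$ and $\zeta$ are continuously differentiable in a neighbourhood of $\C$. We study
\[
S=\sup_{\theta\in\Theta}G(X,\theta)-G(X,\ts).
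\]
All matrices in the following conditions are symmetric and positive definite. The main theorem uses two conditions.
\begin{description}
\item[$(GC)$] \emph{For all $\theta\in\Theta$, \ $M(\theta)-M(\ts)\le-\|D(\theta-\ts)\|^2/2$.}
\item[$(Er)$] \emph{For all $\theta\in\C$ and $\gamma\in\R^p$, \ $\log\E\exp\{\gamma^\top\nabla\zeta(\theta)\}\le\|V\gamma\|^2/2$.}
\end{description}
Two local conditions are needed only for the almost linear case. They concern the set $\C(r)=\{\theta\in\C:\|V(\theta-\ts)\|\le r\}$.
\begin{description}
\item[$(L)$] \emph{For some $\delta\in[0,1)$ and all $\theta\in\Theta\cap\C(r)$,}
\[
M(\theta)-M(\ts)\le-(1-\delta)\|D_0(\theta-\ts)\|^2/2 .
\]
\item[$(ED)$] \emph{For some $\omega>0$, some $\gm\in(0,\infty]$ and all $\theta\in\C(r)$,}
\[
\log\E\exp\Bigl\{\frac{\gamma^\top(\nabla\zeta(\theta)-\nabla\zeta(\ts))}{\omega r}\Bigr\}\le\frac{\|V\gamma\|^2}2,\qquad\|V\gamma\|\le\gm .
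\]
\end{description}

\paragraph{Discussion}
Condition $(Er)$ is that of \citet{BS}, with $V=\nu_0V_0$ in their notation. Conditions $(GC)$ and $(L)$ are the global and local quadratic bounds which they derive from their assumptions on $M$ and use in their proof. For $\nu_0=1$, their local parameters are $\omega=\omega_0\varepsilon$ and $\delta=\delta_0\varepsilon r$. Note that $(Er)$ concerns the gradient at one point at a time. It allows any dependence between gradients at different points.

\section{Main result}

Put
\[
B=D^{-1}V^2D^{-1},\qquad\pe=\tr B,\qquad\ve^2=2\tr B^2,\qquad\lambda=\lambda_{\max}(B),
\]
and
\[
\Lambda(s)=\begin{cases}2s,&0\le s\le1/2,\\[2pt]
1+\dfrac12\log\dfrac{s}{1-s},&1/2\le s<1.\end{cases}
\]

\begin{theorem}\label{main}
Under $(GC)$ and $(Er)$,
\begin{equation}\label{mgf}
\log\E e^{\mu S}\le\tr\Lambda(\mu B),\qquad0<\mu<1/\lambda .
\end{equation}
In particular $\E S\le2\pe$, and for every $x>0$
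\begin{equation}\label{tail}
\P\Bigl(S>2\pe+\lambda x+\min\bigl\{\lambda x,\ \ve\sqrt{x/2}\bigr\}\Bigr)\le e^{-x}.
\end{equation}
\end{theorem}

For linear noise the corresponding function is $-\frac12\log(1-s)$. The next theorem shows that for general noise $\Lambda$ cannot be decreased at any point. Let $\mathcal F_p$ be the class of infinitely differentiable fields on $\Theta=\R^p$ with $\ts=0$ and $M(\theta)=-\|\theta\|^2/2$ that satisfy $(Er)$ with $V=I$. For these fields $B=I$.

\begin{theorem}\label{opt}
Let $p\ge4$.
\begin{enumerate}
\item[(a)] Let $t\ge1$, $H=t+1/t$ and $y=t^2-1-2\log t$. Every field in $\mathcal F_p$ satisfies
$\P(S\ge pH^2/2)\le e^{-py/2}$, and some field in $\mathcal F_p$ satisfies
\[
\P\bigl(S\ge(p-3)H^2/2-1\bigr)\ge\frac1{2p}\,e^{-(p-3)y/2}.
\]
\item[(b)] For $0<\mu<1$,
\[
(p-3)\Lambda(\mu)-\log(2p)-1\le\sup_{\mathcal F_p}\log\E e^{\mu S}\le p\Lambda(\mu).
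\]
\item[(c)] For each $\eta>0$ and all large $p$, some field in $\mathcal F_p$ has $S\ge(2-\eta)p$ almost surely.
\end{enumerate}
\end{theorem}

Condition $(GC)$ can be removed as well. Let $\xi$ be a standard Gaussian vector in $\R^p$, and for $\mu\ge0$ define
\[
w(\mu)=\E\sup_{\theta\in\Theta}\Bigl\{2\,\xi^\top V(\theta-\ts)+M(\theta)-M(\ts)+\frac\mu2\|V(\theta-\ts)\|^2\Bigr\}.
\]

\begin{theorem}\label{comp}
Under $(Er)$ alone, $\E S\le w(0)$ and $\log\E e^{\mu S}\le\mu\,w(\mu)$ for all $\mu>0$. If $\Theta\subseteq\C(r)$, then
\begin{equation}\label{borell}
\P\bigl(S>w(0)+r\sqrt{2x}\bigr)\le e^{-x},\qquad x>0 .
\end{equation}
The factor $2$ in front of $\xi$ cannot be replaced by a smaller absolute constant.
\end{theorem}

For Gaussian fields these bounds hold with the factor $1$; they are then the inequality of \citet{V96} and the usual Gaussian concentration bound. Theorem~\ref{comp} lowers both constants of \citet{KC} to $2$. Unlike their result for general processes, it needs the field to be defined on a convex set containing $\Theta$. Our extremal fields are nonlinear, and we make no optimality claim for the subclass of linear fields.

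We now return to almost linear noise. Let $\pe_0,\ve_0,\lambda_0$ be defined like $\pe,\ve,\lambda$, with $D_0$ in place of $D$.

\begin{corollary}\label{local}
Let $x>0$. Assume $(GC)$ and $(Er)$, and assume $(L)$ and $(ED)$ with $r=4\sqrt{\lambda(\pe+\lambda x)}$ and $\gm=\infty$. Then, with probability at least $1-3e^{-x}$,
\begin{equation}\label{loc}
S\le\frac{\pe_0/2+\ve_0\sqrt{x/2}+\lambda_0x}{1-\delta}+40\,\omega\sqrt\lambda\,(\pe+\lambda x)^{3/2}.
\end{equation}
If $\gm<\infty$ and $x\ge1$, the same holds with $C(1+\sqrt{p+x}/\gm)$ in place of $40$, where $C$ is an absolute constant.
\end{corollary}

A remainder of this order appears in \citet{S17} under exponential moment conditions on the Hessian of $\zeta$. It cannot be improved.

\begin{proposition}\label{rem}
Let $p\ge3$ and $0<\kappa\le1/6$. There is a polynomial field on a ball centred at $\ts$, with $M(\theta)=-\|\theta-\ts\|^2/2$, which satisfies all four conditions for every $r$, with $V=D=D_0=I$, $\delta=0$, $\gm=\infty$ and $\omega=\kappa/\sqrt p$, and for which
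\[
S\ge(p-2)(1/2+\kappa/3)\quad\text{almost surely.}
\]
\end{proposition}

Theorem~3.1 of \citet{BS} states the bound $\lambda_0\pe_0/2+c\lambda_0(\ve_0\sqrt x+x)$ for $\varepsilon\sqrt{x+3p}<1$. Its proof produces a further term of order $\varepsilon(p+x)^{3/2}$, and this term has to be kept. Indeed, take $\kappa=1/6$ and rescale $\theta$ so that $V=\varepsilon^{-1}I$ with $\varepsilon=\kappa/\sqrt p$. All assumptions of that theorem then hold with $x=1$ and fixed constants, but $S\ge5(p-2)/9$, which exceeds $p/2+O(\sqrt p)$. Corollary~\ref{local} gives the corrected bound, with the effective dimension in place of $p$.

\paragraph{Application (largest eigenvalue)}
Let $A$ be a random real symmetric matrix with
\[
\log\E\exp\{\gamma^\top(A-\E A)\theta\}\le\sigma^2\|\gamma\|^2\|\theta\|^2/2,\qquad\gamma,\theta\in\R^p.
\]
Let $\E A$ have eigenvalues $a_1>a_2\ge\dots\ge a_p$ and eigenbasis $e_1,\dots,e_p$, and put $\Delta_j=a_1-a_j$. Take $G(A,\theta)=\theta^\top A\theta$ on the unit ball $\C$, with $\Theta=\{\|\theta\|=1,\ \theta_1\ge0\}$ and $\ts=e_1$. Then $(Er)$ holds with $V=2\sigma I$. On $\Theta$ we have $M(\theta)-M(e_1)=-\sum_{j\ge2}\Delta_j\theta_j^2$ and $(1-\theta_1)^2\le\sum_{j\ge2}\theta_j^2$. Hence $(GC)$ holds with $D^2=\operatorname{diag}(\Delta_2,\Delta_2,\Delta_3,\dots,\Delta_p)$. By \eqref{tail}, with probability at least $1-e^{-x}$,
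\[
0\le\lambda_{\max}(A)-e_1^\top Ae_1\le8\sigma^2\Bigl(\sum_{j\ge2}\frac1{\Delta_j}+\frac{1+x}{\Delta_2}\Bigr).
\]
This has the form of the second-order term in perturbation theory, and it holds whether or not the noise is small relative to the gaps.

\section{Proof of the main result}

Mutual information was combined with chaining by \citet{AAV}, and along randomised observations by \citet{ZTL}. The use of rate-distortion theory and of Fernique's functional for the law of the maximiser follows \citet{Liu}. Observations in Gaussian noise and their posterior means are used by \citet{Zad} and \citet{KC}. Our chain differs from these in that it does not jump to the current posterior mean. It moves towards that mean at the speed needed to arrive at a fixed final time, like F\"ollmer's drift \citep[see][]{Leh}. The three lemmas we use are proved in Section~\ref{aux}, and standard facts are listed in the Appendix.

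After a linear change of variables and subtraction of $G(X,\ts)$, we may assume that $\ts=0$, $V=I$ and $\zeta(0)=M(0)=0$. Under $(GC)$ we may also assume $\|D\theta\|^2=\sum_i\theta_i^2/\lambda_i$, where $\lambda_1,\dots,\lambda_p$ are the eigenvalues of $B$. Integrating the gradient along a segment and using Jensen's inequality, we get
\begin{equation}\label{incr}
\log\E\exp\{s(\zeta(\theta)-\zeta(\theta'))\}\le s^2\|\theta-\theta'\|^2/2,\qquad\theta,\theta'\in\C,\ s\in\R .
\end{equation}

For the upper bounds in Theorems~\ref{main} and~\ref{comp}, continuity and monotone convergence allow us to take $\Theta$ finite, with $0\in\Theta$. Let $Z=Z(X)$ maximise $G(X,\cdot)$ over $\Theta$. Fix $\mu>0$ and put $T=1/\mu$, $dQ=e^{\mu S}d\P/\E e^{\mu S}$ and $K=\KL(Q\|\P)$. Then
\begin{equation}\label{gibbs}
T\log\E e^{\mu S}=\bigl\{\E_Q\zeta(Z)-TK\bigr\}+\E_QM(Z).
\end{equation}
\emph{Observations} are random variables generated from $Z$ and from auxiliary randomness independent of $X$. Conditional laws and mutual informations are taken under $Q$.

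\begin{proof}[Proof of Theorem~\ref{main}]
Let $\sigma_i^2=\E_QZ_i^2$. Fix $q\in(0,1)$ and put $\tau_k=Tq^{k-1}$ for $1\le k\le N$. Let $s_{ik}=(\tau_k^{-2}-\sigma_i^{-2})_+$, with $s_{ik}=0$ if $\sigma_i=0$. With independent Brownian motions $W_i$, define the observations
\[
Y_k=\bigl(s_{ik}Z_i+W_i(s_{ik})\bigr)_{i\le p}\quad(k<N),\qquad Y_N=Z.
\]
Let $I_k$ and $m_k$ be as in Lemma~\ref{chain}, and put $\rho_k=\E_Q\|Z-m_k\|^2$.

Let $1\le k<N$. Given $Y_k$, the earlier observations are values of Brownian bridges and are independent of $Z$, so $I_k=I(Z;Y_k)$. The capacity bound for the Gaussian channel and the linear estimators $\sigma_i^2(Y_k)_i/(1+\sigma_i^2s_{ik})$ give
\begin{gather*}
I_k\le\frac12\sum_i\log(1+\sigma_i^2s_{ik})=\sum_i\log_+\frac{\sigma_i}{\tau_k},\\
\rho_k\le\sum_i\frac{\sigma_i^2}{1+\sigma_i^2s_{ik}}=\sum_i\min(\sigma_i^2,\tau_k^2).
\end{gather*}
We have $\E_Q\|m_k-m_{k-1}\|^2=\rho_{k-1}-\rho_k$, $\rho_0=\sum_i\sigma_i^2$ and $\rho_N=0$. By Lemma~\ref{chain} and summation by parts,
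\begin{align*}
\E_Q\zeta(Z)-TK&\le\frac{\rho_0}{2T}+\tau_NI_N+\sum_{k=1}^{N-1}(\tau_k-\tau_{k+1})\Bigl(I_k+\frac{\rho_k}{2\tau_k\tau_{k+1}}\Bigr)\\
&\le\frac{\rho_0}{2T}+\tau_N\log|\Theta|+\frac1q\sum_i\int_0^T\Bigl\{\log_+\frac{\sigma_i}\tau+\frac12\min\Bigl(\frac{\sigma_i^2}{\tau^2},1\Bigr)\Bigr\}d\tau ,
\end{align*}
because the integrand is nonincreasing. Let $N\to\infty$, then $q\to1$, and evaluate the integrals. The result is
\[
\E_Q\zeta(Z)-TK\le T\sum_i\psi(\sigma_i/T),\qquad
\psi(u)=\begin{cases}2u,&u\le1,\\ \log u+(3+u^2)/2,&u\ge1.\end{cases}
\]
By $(GC)$, $\E_QM(Z)\le-\sum_i\sigma_i^2/(2\lambda_i)$. Thus \eqref{gibbs} gives
\[
\log\E e^{\mu S}\le\sum_i\sup_{u\ge0}\Bigl\{\psi(u)-\frac{u^2}{2\mu\lambda_i}\Bigr\}.
\]
The ratio $\psi'(u)/u$ decreases continuously from $\infty$ to $1$. Hence $\psi(u)-u^2/(2s)$ is maximal at $u=2s$ if $s\le1/2$, and at $u^2=s/(1-s)$ if $1/2\le s<1$. In both cases the maximum is $\Lambda(s)$, which proves \eqref{mgf}.

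For $\mu=1/(2\lambda)$ we obtain $\E e^{\mu(S-2\pe)}\le1$. Therefore $\E S\le2\pe$ and $\P(S>2\pe+2\lambda x)\le e^{-x}$. Next, $1+\frac12\log s\le3s/2$ for $s\ge1/2$, so on $[0,1)$
\[
\Lambda(s)\le\frac{3s}2-\frac12\log(1-s)\le2s+\frac{s^2}{4(1-s)} .
\]
It follows that $\log\E e^{\mu(S-2\pe)}\le\mu^2\ve^2/\{8(1-\mu\lambda)\}$. Fact (A2) now gives the other bound in \eqref{tail}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{comp}]
Let $\nu$ be the law of $Z$ under $Q$. Fix $q\in(0,1)$, put $\tau_k=Tq^{k-1}$ for all integers $k\le N$, and choose $k_0\le0$ with $\tau_{k_0}\ge\operatorname{diam}\Theta$. By Hoeffding's lemma, $\nu_{k_0}=\nu$ is $\tau_{k_0}$-sub-Gaussian in the sense of Section~\ref{aux}.

For $k=k_0+1,\dots,N-1$, generate a new observation by applying Lemma~\ref{rd}, with $\tau=\tau_k$, to the current conditional law $\nu_{k-1}$ of $Z$. The new conditional law $\nu_k$ is $\tau_k$-sub-Gaussian. Let $j_k$ be the information about $Z$ gained at this step, and let $d_k$ be the mean squared change of the conditional mean. Lemmas~\ref{rd} and~\ref{dec} give
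\[
j_k\le\frac{d_k}{2\tau_k^2},\qquad
\frac{d_k}{2\tau_{k-1}}\le\E_Q\W(\nu_{k-1})-\E_Q\W(\nu_k),
\]
with $\W$ from \eqref{fern}. Since $\W\ge0$, we get $\sum_kd_k/\tau_k\le2\W(\nu)/q$.

Apply Lemma~\ref{chain} with $Y_1$ consisting of all observations up to step $1$, with $Y_k$ the observation of step $k$ for $1<k<N$, and with $Y_N=Z$. Since $T\le\tau_k$ for $k\le1$, the first term of \eqref{chaineq} is at most
\[
T\sum_{k\le1}j_k+\frac{\E_Q\|Z\|^2}{2T}\le\sum_{k\le1}\frac{d_k}{2\tau_k}+\frac\mu2\E_Q\|Z\|^2 .
\]
A term with $1<k<N$ is at most $d_k/\tau_k$. The last term is at most $\tau_N\log|\Theta|+p\tau_{N-1}^2/(2\tau_N)$, which tends to $0$ as $N\to\infty$. Letting $N\to\infty$ and then $q\to1$, we find
\[
\E_Q\zeta(Z)-TK\le2\W(\nu)+\frac\mu2\E_Q\|Z\|^2 .
\]
Choose $a(z)=-\{M(z)+\mu\|z\|^2/2\}/2$ in \eqref{fern} and use \eqref{gibbs}. This yields $T\log\E e^{\mu S}\le w(\mu)$.

By Jensen's inequality $\E S\le w(\mu)$, and $w(\mu)\to w(0)$ as $\mu\to0$ because $\Theta$ is finite. If $\Theta\subseteq\C(r)$, then $w(\mu)\le w(0)+\mu r^2/2$, and Chernoff's bound gives \eqref{borell}. Finally, if $2$ is replaced by $c\ge0$, then $w(0)=c^2p/2$ on $\mathcal F_p$. Theorem~\ref{opt}(c) therefore forces $c\ge2$.
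\end{proof}

\begin{proof}[Proof of Corollary~\ref{local}]
Put $z=\pe+\lambda x$. Apply Theorem~\ref{main} to the field $\zeta(\theta)-\|D\theta\|^2/4$, whose matrix is $2B$. With probability at least $1-e^{-x}$ we obtain $G(X,\theta)\le4z-\|D\theta\|^2/4$ on $\Theta$. On this event the field is negative on $\Theta$ outside the convex set
\[
\mathcal E=\{\theta\in\C:\|D\theta\|\le4\sqrt z\}\subseteq\C(r).
\]
With $R(\theta)=\{\zeta(\theta)-\theta^\top\nabla\zeta(0)\}/(\omega r)$, condition $(L)$ then gives
\[
S\le\frac{\|D_0^{-1}\nabla\zeta(0)\|^2}{2(1-\delta)}+\omega r\sup_{\mathcal E}R .
\]
The first term is bounded by (A3). If $\gm=\infty$, then $R$ satisfies $(Er)$ on $\mathcal E$. Also $\E\sup_{\mathcal E}\xi^\top\theta\le4\sqrt{z\pe}$. By \eqref{borell} with zero mean function, with probability at least $1-e^{-x}$,
\[
\sup_{\mathcal E}R\le8\sqrt{z\pe}+4\sqrt{2z\lambda x}\le4\sqrt6\,z\le10z .
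\]
This proves \eqref{loc}. If $\gm<\infty$, then $R$ satisfies \eqref{incr} for $|s|\,\|\theta-\theta'\|\le\gm$, and we use (A4) in place of \eqref{borell}.
\end{proof}

\subsection{Auxiliary results}\label{aux}

\begin{lemma}\label{chain}
Let $T=\tau_1>\dots>\tau_N>0$, and let $Y_1,\dots,Y_N$ be observations with $Y_N=Z$. Put $Y^k=(Y_1,\dots,Y_k)$, $I_k=I(Z;Y^k)$ and $m_k=\E_Q[Z\mid Y^k]$, with $I_0=0$ and $m_0=0$. Then
\begin{equation}\label{chaineq}
\E_Q\zeta(Z)-TK\le\sum_{k=1}^N\Bigl\{\tau_k(I_k-I_{k-1})+\frac{\E_Q\|m_k-m_{k-1}\|^2}{2\tau_k}\Bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\tau_{N+1}=0$ and $h_k=\tau_k-\tau_{k+1}$. Define
\[
\vartheta_0=0,\qquad v_k=\frac{m_k-\vartheta_{k-1}}{\tau_k},\qquad\vartheta_k=\vartheta_{k-1}+h_kv_k .
\]
Each $\vartheta_k$ is a convex combination of $\vartheta_{k-1}$ and $m_k$, so it lies in $\C$. Also $\vartheta_N=Z$. From $m_k-\vartheta_k=\tau_{k+1}v_k$ we get
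\[
v_k=\sum_{j\le k}\frac{m_j-m_{j-1}}{\tau_j},\qquad
\E_Q\|v_k\|^2=\sum_{j\le k}\frac{\E_Q\|m_j-m_{j-1}\|^2}{\tau_j^2},
\]
the second identity by orthogonality of martingale increments.

The points $\vartheta_{k-1}$ and $\vartheta_k$ are functions of $Y^k$. Consider
\[
F_k(X,Y^k)=\frac{\zeta(\vartheta_k)-\zeta(\vartheta_{k-1})}{h_k}-\frac{\|v_k\|^2}2 .
\]
By \eqref{incr}, the integral of $e^{F_k}$ with respect to $\P_X\otimes Q_{Y^k}$ is at most $1$. The relative entropy of $Q_{(X,Y^k)}$ with respect to this product is $K+I(X;Y^k)=K+I_k$. By (A1), the positive part of $F_k$ is integrable and $\E_QF_k\le K+I_k$. Multiplying by $h_k$ and summing, we get
\[
\E_Q\zeta(Z)\le\sum_kh_k\bigl(K+I_k+\E_Q\|v_k\|^2/2\bigr).
\]
Since $\sum_{k\ge j}h_k=\tau_j$, this is \eqref{chaineq}.
\end{proof}

Call a law $\nu$ on $\R^p$ with mean $m$ \emph{$\tau$-sub-Gaussian} if $\int e^{\gamma^\top(z-m)}\nu(dz)\le e^{\tau^2\|\gamma\|^2/2}$ for all $\gamma$. The next lemma rests on the classical optimality conditions of rate-distortion theory \citep{Ber}.

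\begin{lemma}\label{rd}
Let $Z$ have a finitely supported law $\nu$ with mean $m$, and let $\tau>0$. There is a finitely valued observation $Y$ such that every conditional law of $Z$ given $Y$ is $\tau$-sub-Gaussian and
\[
I(Z;Y)\le\E\bigl\|\E[Z\mid Y]-m\bigr\|^2/(2\tau^2).
\]
\end{lemma}

\begin{proof}
Let $k_y(z)=\exp\{-\|z-y\|^2/(2\tau^2)\}$ and $k_\pi=\int k_y\,\pi(dy)$. Maximise $\E\log k_\pi(Z)$ over probability measures $\pi$ on the convex hull of $\supp\nu$. The vectors $(k_\pi(z))_{z\in\supp\nu}$ form the convex hull of a compact set with positive coordinates. So the maximum is attained at some finitely supported $\pi$.

Perturbing $\pi$ towards a point mass gives
\[
\E[k_y(Z)/k_\pi(Z)]\le1
\]
for $y$ in the convex hull of $\supp\nu$. This extends to all $y\in\R^p$, since projecting $y$ onto the hull can only increase $k_y(Z)$. Equality holds on $\supp\pi$, because the $\pi$-average of the left side is $1$.

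Define $Y$ by $\P(Y=y\mid Z=z)=\pi(y)k_y(z)/k_\pi(z)$. Then $Y$ has law $\pi$, and for $y\in\supp\pi$
\[
\E\bigl[e^{\gamma^\top(Z-y)-\tau^2\|\gamma\|^2/2}\mid Y=y\bigr]=\E\bigl[k_{y+\tau^2\gamma}(Z)/k_\pi(Z)\bigr]\le1 .
\]
Hence the conditional law has mean $y$ and is $\tau$-sub-Gaussian. Comparing $\pi$ with the point mass at $m$, we find
\[
I(Z;Y)+\frac{\E\|Z-Y\|^2}{2\tau^2}=-\E\log k_\pi(Z)\le\frac{\E\|Z-m\|^2}{2\tau^2}.
\]
The claim follows from $\E\|Z-m\|^2=\E\|Z-Y\|^2+\E\|Y-m\|^2$.
\end{proof}

For a finitely supported law $\nu$ define
\begin{equation}\label{fern}
\W(\nu)=\inf_{a:\,\supp\nu\to\R}\Bigl\{\E\max_{z\in\supp\nu}\bigl(\xi^\top z-a(z)\bigr)+\int a\,d\nu\Bigr\}.
\end{equation}
This is the dual form of Fernique's functional; see \citet{vH} for the latter. The expression in braces is at least $\int a\,d\nu-\min a\ge0$, and it is unchanged when a constant is added to $a$. So $\W\ge0$ and the infimum is attained.

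\begin{lemma}\label{dec}
Let $\nu$ be finitely supported and $\tau$-sub-Gaussian with mean $m$. If $\nu=\sum_y\pi_y\nu_y$ is a finite mixture of laws with means $m_y$, then
\[
\W(\nu)-\sum_y\pi_y\W(\nu_y)\ge\frac1{2\tau}\sum_y\pi_y\|m_y-m\|^2 .
\]
\end{lemma}

\begin{proof}
Let $a$ be optimal in \eqref{fern}. For almost every $u\in\R^p$, the function $u^\top z-a(z)$ has a unique maximiser $z(u)$ in $\supp\nu$. Differentiating in $a$ shows that $z(\xi)$ has law $\nu$. The function $\Phi(u)=\E\max_z\{(\xi+u)^\top z-a(z)\}$ has gradient $\E z(\xi+u)$. Apply (A1) to the laws $N(u,I)$ and $N(0,I)$ and to the function $u^\top(z(\cdot)-m)/\tau$. We get
\[
u^\top(\nabla\Phi(u)-m)/\tau\le\|u\|^2/2+\|u\|^2/2 .
\]
Integration along a ray gives $\Phi(u)\le\Phi(0)+u^\top m+\tau\|u\|^2/2$.

Now use the function $a(z)-u^\top z$ in the definition of $\W(\nu_y)$. Since $\supp\nu_y\subseteq\supp\nu$ when $\pi_y>0$,
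\[
\W(\nu_y)\le\Phi(0)+\int a\,d\nu_y+\frac\tau2\|u\|^2-u^\top(m_y-m).
\]
Take $u=(m_y-m)/\tau$ and average over $y$.
\end{proof}

\subsection{Extremal fields}

In this subsection $U$ is uniformly distributed on the unit sphere of $\R^p$.

\begin{proof}[Proof of Theorem~\ref{opt}]
For $s=t^2/(1+t^2)$ we have $\Lambda(s)=1+\log t$, and hence
\begin{equation}\label{leg}
sH^2/2-y/2=\Lambda(s).
\end{equation}
For $t=1$, this identity holds for all $s\le1/2$. The upper bounds in (a) and (b) follow from \eqref{mgf}, \eqref{leg} and Markov's inequality.

\emph{Step 1: construction.} Fix $c_0\in(0,1/t)$. For $c\in[c_0,1/t]$ define $J(c)\ge0$ by
\[
J(c)^2=y+1-2\log c-(H-c)^2 .
\]
The right side vanishes at $c=1/t$, and its derivative $-2(c+1/c-H)$ is negative for $c<1/t$. So $J$ is well defined, and it is positive for $c<1/t$. For $a,b\ge0$ let
\[
F(a,b)=\max_{c_0\le c\le1/t}\{(H-c)a-J(c)b\},
\]
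and define
\[
f(\theta)=\operatorname{sign}(\theta^\top U)\,F(a,b),\qquad a=|\theta^\top U|,\quad b=\|\theta-(\theta^\top U)U\| .
\]
Since $F(0,b)=0$, the function $f$ is Lipschitz with a deterministic constant. It is positively homogeneous in $\theta$ and odd in $U$, and $f(U)=H-c_0$. Consequently, for $n>0$,
\begin{equation}\label{val}
\sup_\theta\{\sqrt n\,f(\theta)-\|\theta\|^2/2\}\ge n(H-c_0)^2/2 .
\end{equation}

\emph{Step 2: the gradient.} Fix $\theta\ne0$ and a two-dimensional subspace containing $\theta$, with orthogonal projector $\Pi$. Put $u=\|U-\Pi U\|^2$. We claim that almost surely
\begin{equation}\label{key}
\|\Pi\nabla f(\theta)\|^2\le y-\log u .
\end{equation}
The function $F$ is convex and homogeneous, so it is differentiable outside countably many rays. Hence $\nabla f(\theta)$ exists almost surely. By symmetry, suppose $\theta^\top U>0$. If $c$ attains the maximum defining $F(a,b)$, then
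\[
\nabla f(\theta)=(H-c)U-J(c)\frac{\theta-aU}b=\alpha U-\frac{J(c)}b\,\theta,\qquad\alpha=H-c+J(c)\frac ab .
\]
We check that $\alpha\ge1/c$. If $c=1/t$, equality holds. Otherwise the right derivative in $c$ of the maximised expression is nonpositive. This means $a/b\ge-J'(c)=(c+1/c-H)/J(c)$, which gives $\alpha\ge1/c$.

The first formula for the gradient shows that $\|\nabla f(\theta)\|^2=y+1-2\log c$. The second shows that $\|(I-\Pi)\nabla f(\theta)\|^2=\alpha^2u$. Therefore
\[
\|\Pi\nabla f(\theta)\|^2\le y+1-2\log c-u/c^2\le y-\log u,
\]
since $\log(u/c^2)\le u/c^2-1$. This proves \eqref{key}.

The variable $u$ has the Beta$(p/2-1,1)$ law. So for $0<n<p-2$,
\begin{equation}\label{sq}
\E\exp\{n\|\Pi\nabla f(\theta)\|^2/2\}\le e^{ny/2}\,\frac{p-2}{p-2-n}.
\end{equation}
Any given vector $\gamma$ lies, together with $\theta$, in such a subspace.

\emph{Step 3: smoothing.} Suppose that a centred field has a deterministic Lipschitz constant and satisfies the inequality in $(Er)$ at every $\theta\ne0$. Convolve it in $\theta$ with a smooth probability density of small support. The new field is centred, infinitely differentiable, and uniformly as close to the old one as we wish. It satisfies $(Er)$ everywhere, by Fubini's theorem and Jensen's inequality. So it suffices to construct Lipschitz examples.

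\emph{Step 4: parts (a) and (b).} For all real $s$ and $z$,
\begin{equation}\label{cosh}
\cosh(sz)-1\le2e^{z^2/2}(e^{s^2/2}-1).
\end{equation}
Indeed, for $|s|\le1$ the left side is at most $s^2(\cosh z-1)\le s^2e^{z^2/2}$. For $|s|\ge1$ it is at most $e^{(s^2+z^2)/2}/2$, and $e^{s^2/2}\ge4/3$.

Take $n=p-3$. Let $\beta\in\{0,1\}$ be independent of $U$, with $\P(\beta=1)=e^{-ny/2}/(2p)$, and put $\zeta=\beta\sqrt n\,f$. The law of $\nabla f(\theta)$ is symmetric, so \eqref{sq} and \eqref{cosh} give
\[
\E e^{\gamma^\top\nabla\zeta(\theta)}=1+\P(\beta=1)\,\E\bigl[\cosh(\sqrt n\,\gamma^\top\nabla f(\theta))-1\bigr]\le e^{\|\gamma\|^2/2}.
\]
Choose $c_0$ and the smoothing radius small enough. By \eqref{val}, we obtain a field in $\mathcal F_p$ with $S\ge nH^2/2-1$ on the event $\{\beta=1\}$. This proves (a). For (b), use this field with $t^2=\max\{1,\mu/(1-\mu)\}$ and apply \eqref{leg}.

\emph{Step 5: part (c).} Take $t=1$, so that $H=2$ and $y=0$. Fix $\eta\in(0,1)$ and put $c_0=\eta$ and $n=(1-\eta)(p-2)$. By homogeneity and rotation invariance, it is enough to study the gradient at $\theta=e_1$, projected on the first two coordinates. By Euler's identity and Step~2,
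\[
\chi_p:=\sqrt n\,\Pi\nabla f(e_1)=\sqrt n\,\bigl(f(e_1),\,\alpha U_2\bigr).
\]
Comparing the maximiser $c$ with the value $1$ gives
\[
|U_1|\le|f(e_1)|=(2-c)|U_1|-J(c)b,\qquad b=(1-U_1^2)^{1/2}.
\]
Thus $J(c)\le|U_1|/b\to0$ in probability as $p\to\infty$. It follows that $c$, $\alpha$ and $f(e_1)/U_1$ all tend to $1$ in probability. Hence $\chi_p$ converges in law to $N(0,(1-\eta)I_2)$. Moreover, $\E e^{\|\chi_p\|^2/2}\le1/\eta$ by \eqref{sq}.

Put $s_0^2=2\eta^{-1}\log(1/\eta)$. For $\|\gamma\|\ge s_0$ we have
\[
\E e^{\gamma^\top\chi_p}\le e^{\|\gamma\|^2/2}/\eta\le e^{(1+\eta)\|\gamma\|^2/2}.
\]
For smaller $\gamma$, consider $s^{-2}\E[\cosh(s\,v^\top\chi_p)-1]$ as a function of $s\in[0,s_0]$ and of the unit vector $v\in\R^2$, extended to $s=0$ by continuity. By the exponential moment bound, these functions are equicontinuous and converge pointwise, hence uniformly. Their limit is
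\[
s^{-2}(e^{(1-\eta)s^2/2}-1)\le s^{-2}(e^{s^2/2}-1)-\eta/2 .
\]
Since $\chi_p$ is symmetric, for large $p$ we get $\E e^{\gamma^\top\chi_p}\le e^{\|\gamma\|^2/2}$ whenever $\|\gamma\|\le s_0$.

As $(1-\eta)(1+\eta)\le1$, the field $\zeta=\sqrt{(1-\eta)n}\,f$ satisfies the inequality in $(Er)$ for large $p$. By Step~3 and \eqref{val}, some field in $\mathcal F_p$ has
\[
S\ge(1-\eta)^2(2-\eta)^2(p-2)/2-1\quad\text{almost surely.}
\]
Since $\eta$ is arbitrary, (c) follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{rem}]
Let $n=p-2$, $\ts=0$ and $\Theta=\C=\{\|\theta\|\le\sqrt n\}$. Define
\[
\zeta(\theta)=\sqrt n\,\theta^\top U+\frac{\kappa(\theta^\top U)^3}{3\sqrt n},\qquad\text{so that}\qquad
\nabla\zeta(\theta)=\sqrt n\Bigl(1+\frac{\kappa(\theta^\top U)^2}n\Bigr)U .
\]
Evaluating the field at $\theta=\sqrt n\,U$ gives $S\ge n(1/2+\kappa/3)$.

Let $v$ be a unit vector. The variable $v^\top\nabla\zeta(\theta)$ is symmetric. By the binomial formula and H\"older's inequality, its even moments are at most those of $\sqrt n(U_1+\kappa U_1^3)$. Since $\kappa\le1/6$, these are at most the even moments of $\sqrt n\arcsin U_1$. The angle $\arcsin U_1$ has density proportional to $\cos^n$ on $(-\pi/2,\pi/2)$, and $(-n\log\cos)''\ge n$. By the Brascamp--Lieb inequality, every exponential tilt of this density has variance at most $1/n$. Hence $\sqrt n\arcsin U_1$ is $1$-sub-Gaussian, which proves $(Er)$.

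For $\theta\in\C(r)$, the variable $\gamma^\top(\nabla\zeta(\theta)-\nabla\zeta(0))$ is symmetric. Its absolute value is at most $\kappa r|\gamma^\top U|=\omega r\sqrt p\,|\gamma^\top U|$. Since $\sqrt p\,U$ is $1$-sub-Gaussian, $(ED)$ follows.
\end{proof}

\section{Appendix}

We collect the known facts used above. For (A1) and (A2) see \citet{BLM}.

\paragraph{(A1) Donsker--Varadhan inequality.}
If $\KL(Q\|P)<\infty$ and $\int e^F\,dP<\infty$, then $F_+$ is $Q$-integrable and $\int F\,dQ\le\KL(Q\|P)+\log\int e^F\,dP$.

\paragraph{(A2) Sub-gamma tails.}
If $\log\E e^{\mu Y}\le v\mu^2/\{2(1-c\mu)\}$ for $0<\mu<1/c$, then $\P(Y>\sqrt{2vx}+cx)\le e^{-x}$ for all $x>0$.

\paragraph{(A3) Quadratic forms.}
If $Y$ is a centred $1$-sub-Gaussian vector and $\Sigma\succeq0$, then for all $x>0$ \citep{HKZ}
\[
\P\bigl(Y^\top\Sigma Y>\tr\Sigma+2\sqrt{x\tr\Sigma^2}+2\|\Sigma\|x\bigr)\le e^{-x}.
\]

\paragraph{(A4) Mixed tails.}
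This fact is used only for $\gm<\infty$ in Corollary~\ref{local}. Let $0\in\mathcal E\subseteq\{\theta\in\R^p:\|\theta\|\le r\}$. Let $R$ be a continuous process on $\mathcal E$ with $R(0)=0$ which satisfies \eqref{incr} for $|s|\,\|\theta-\theta'\|\le\gm$. Then for $x\ge1$, with probability at least $1-e^{-x}$,
\[
\sup_{\mathcal E}R\le C\bigl(1+\sqrt{p+x}/\gm\bigr)\Bigl(\E\sup_{\mathcal E}\xi^\top\theta+r\sqrt x\Bigr).
\]
Indeed, Theorem~3.5 of \citet{Dir} gives the bound $C\{\gamma_2+r\sqrt x+(\gamma_1+rx)/\gm\}$. Here
\[
\gamma_j=\inf\sup_{\theta\in\mathcal E}\sum_{k\ge0}2^{k/j}\operatorname{dist}(\theta,\mathcal E_k),
\]
with the infimum over subsets $\mathcal E_k\subseteq\mathcal E$ such that $|\mathcal E_0|=1$ and $|\mathcal E_k|\le2^{2^k}$. By \citet{T87}, $\gamma_2\le C\,\E\sup_{\mathcal E}\xi^\top\theta$. It remains to check that $\gamma_1\le C\sqrt p\,\gamma_2$.

Keep a nearly optimal sequence for $\gamma_2$ up to the level $l$ with $p\le2^l<2p$. These levels contribute at most $C\sqrt p\,\gamma_2$ to $\gamma_1$. The balls of radius $\rho=2\gamma_2/\sqrt p$ centred in $\mathcal E_l$ cover $\mathcal E$. For $k>l$, a volume argument covers the part of $\mathcal E$ in each of them by $2^{2^{k-1}}$ balls of radius $C\rho\,2^{-2^{k-1}/p}$ with centres in $\mathcal E$. These levels contribute at most $C\rho\sum_{k>l}2^k2^{-2^{k-1}/p}\le C'\sqrt p\,\gamma_2$.

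\end{document}
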